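# THE LIMIT OF THE SAMPLE WEIGHTED HALFSPACE DEPTH FOR ABSOLUTELY CONTINUOUS DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

The weighted halfspace depth is studied for absolutely continuous distributions on $\mathbb R^p$, $p\ge2$. For every bounded Borel weight function, its sample version is shown to converge almost surely at each point. The limit is found explicitly once the weight is suitably modified on a null set, which the usual weights do not require. Necessary and sufficient conditions for consistency follow. We also give a modified sample depth which is strongly consistent at each point for all these weights and distributions.

## 1. INTRODUCTION

A depth function orders multivariate observations from the centre outwards. The halfspace depth of Tukey [10] always produces convex central regions. To obtain more flexible regions, Hlubinka, Kotík and Vencálek [2] introduced the *weighted halfspace depth*, the smallest ratio of the weighted probabilities of two opposite halfspaces.

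Their main result [2, Theorem 5.3] is pointwise strong consistency for absolutely continuous distributions. It has three further hypotheses: the weight is spherically symmetric about an axis, it satisfies a continuity condition, and the point lies in a certain set $\mathcal H_1\cup\mathcal H_2$. They ask what can be said about the other points, and give two examples in which consistency fails at a single point. Strong uniform consistency of weighted halfspace depths, under conditions on the weight, was later proved by Kotík and Hlubinka [6]; see also the thesis [5]. These results give sufficient conditions. We know of no earlier necessary conditions, nor of a general description of the sample depth when it is inconsistent.

In this paper we keep absolute continuity and remove the other three hypotheses. We prove that an almost sure limit always exists. Outside $\mathcal H_1$ we find the exact distribution of the sample depth for every sample size. On $\mathcal H_1$ we identify the limit for *reduced* weights, a class which contains the weights of [2, Theorem 5.3] and a version of every other weight. It turns out that the symmetry condition is superfluous, that the continuity condition is necessary up to null sets when the density is positive, and that the set of points of consistency can be strictly larger than $\mathcal H_1\cup\mathcal H_2$.

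Section 2 recalls the depth and Section 3 introduces envelopes of the weight function. The limit theorem and its consequences for pointwise and uniform consistency are proved in Section 4. Section 5 contains the modified sample depth and examples.

## 2. WEIGHTED HALFSPACE DEPTH

Throughout, $p\ge2$ and $X,X_1,X_2,\dots$ are independent random vectors with an *absolutely continuous* distribution $\mathrm P$ on $\mathbb R^p$. The empirical measure is $\mathrm P_n$. We write $\mathbb O_p$ for the orthogonal group, $\mathbb{SO}_p$ for the rotation group, $e_p=(0,\dots,0,1)^T$ and $\sigma=\operatorname{diag}(1,\dots,1,-1)$.

A *weight function* is any Borel function $w:\mathbb R^p\to[0,M]$, $M<\infty$, which vanishes on $\{y_p<0\}$. Put
$$m(x,A)=\mathrm E\,w(A(X-x)),\qquad m_n(x,A)=\frac1n\sum_{i=1}^n w(A(X_i-x)).$$
The argument $x$ is omitted when it is fixed.

**Definition 2.1.** ([2]) The depth and the sample depth of $x$ are
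$$\mathrm D(x)=\inf_{A\in\mathbb O_p}\frac{m(x,A)}{m(x,\sigma A)},\qquad \mathrm D_n(x)=\inf_{A\in\mathbb O_p}\frac{m_n(x,A)}{m_n(x,\sigma A)},$$
where $0/0=1$ and $c/0=\infty$ for $c>0$.

Replacing $A$ by $\sigma A$ inverts the ratio, so both depths lie in $[0,1]$. Projections of Borel sets, and hence infima of Borel functions over a Borel set of parameters, are universally measurable. All measures are taken to be complete.

If $f$ is the density of $\mathrm P$, then $m(x,A)=\int w(z)f(x+A^Tz)\,dz$. Rigid motions act continuously on $L_1$, so *$m$ is jointly continuous for every weight function*. By compactness of $\mathbb O_p$, the two sets of [2] can therefore be written as
$$\mathcal H_1=\{x: m(x,A)>0\text{ for all }A\},\qquad \mathcal H_2=\{x: m(x,A)=0<m(x,\sigma A)\text{ for some }A\}.$$

We also need the set of distances at which an observation can affect the depth. Define
$$V=\{\|y\|: w(y)>0,\ y_p>0\},\qquad q(x)=\mathrm P(\|X-x\|\in V),\qquad \mathcal H_0=\{x:q(x)=0\}.$$
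Note that
$$\|y\|\notin V\ \Longrightarrow\ w(Ay)=w(\sigma Ay)\quad\text{for all }A\in\mathbb O_p. \tag{1}$$
Indeed, either $Ay=\sigma Ay$ or both values are zero. For $x\in\mathcal H_0$ we have $m(x,\cdot)\equiv0$ and $\mathrm D(x)=1$. For the cylinder, cone and normal weights of [2], $V=(0,\infty)$ and $\mathcal H_0$ is empty.

## 3. ENVELOPES OF THE WEIGHT FUNCTION

Let $G$ be either $\mathbb{SO}_p$ or the group of translations of $\mathbb R^p$. Let $e$ be its identity and $\lambda$ its Haar measure, normalised to a probability in the first case. Let $U_k$ be the open ball of radius $1/k$ about $e$, in the operator norm or the Euclidean norm respectively. The map $g\mapsto\sigma g\sigma$ preserves $U_k$ and $\lambda$. Put
$$\underline w(y)=\lim_k\inf_{g\in U_k}w(gy),\qquad w_*(y)=\lim_k\operatorname*{ess\,inf}_{g\in U_k}w(gy),$$
and define $\overline w$ and $w^*$ in the same way with suprema. Then $\underline w\le w_*\le w^*\le\overline w$, and $w_*,w^*$ are Borel by Fubini's theorem. *Unless stated otherwise, $G=\mathbb{SO}_p$.*

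**Definition 3.1.** A weight function is *angularly regular* if $\underline w=\overline w$ Lebesgue-a.e. It is *reduced* if $\underline w=w_*$ and $\overline w=w^*$ Lebesgue-a.e.

A weight which is continuous a.e. is angularly regular, and an angularly regular weight is reduced.

**Remark 3.2.** Theorem 5.3 of [2] assumes (A) spherical symmetry about the $y_p$-axis, (B) boundedness and measurability, and a continuity condition (C). The last one requires $\underline w(N_s(X-x))=\overline w(N_s(X-x))$ a.s. for all $x$ and all unit vectors $s$, where $N_s$ rotates $s$ to $e_p$. Integrating over $x$ shows that (C) implies angular regularity. The converse follows from absolute continuity.

Every weight has a reduced version, which of course gives the same population depth.

**Theorem 3.3.** For either group $G$, $w_*\le w\le w^*$ a.e. The function $v=\min\{\max\{w,w_*\},w^*\}$ is a weight function, $v=w$ a.e., and
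$$\underline v=v_*=w_*,\qquad \overline v=v^*=w^*.$$

*Proof.* Fix $y$. The value $w_*(gy)$ is the essential lower limit at $g$ of the function $h\mapsto w(hy)$, so it is lower semicontinuous in $g$. For rational $t$, the set $\{g:w_*(gy)>t\}$ is covered by countably many open sets on which $w(gy)>t$ $\lambda$-a.e. Hence $w_*(gy)\le w(gy)$ for $\lambda$-a.e. $g$, and similarly $w(gy)\le w^*(gy)$. Fubini's theorem gives the first assertion.

It also follows that $v(gy)=w(gy)$ for every $y$ and $\lambda$-a.e. $g$, so $v_*=w_*$. Since $v\ge w_*$, lower semicontinuity gives $\underline v\ge w_*$, and $\underline v\le v_*$ always holds. The upper envelopes are treated in the same way. Finally, $w^*$ vanishes on the open set $\{y_p<0\}$, and so does $v$. $\square$

For $x\in\mathcal H_1$ define
$$\mathrm D^\sharp(x)=\inf_{A\in\mathbb O_p}\frac{\mathrm E\,w_*(A(X-x))}{\mathrm E\,w^*(\sigma A(X-x))}.$$
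By Theorem 3.3 the denominators are at least $\min_Am(x,A)>0$, and $\mathrm D^\sharp(x)\le\mathrm D(x)$. Equality holds for angularly regular weights.

## 4. CONSISTENCY OF THE DEPTH FUNCTION

The following theorem is our main result. Its proof uses three lemmas, which are placed at the end of the section.

**Theorem 4.1.** Let $\mathrm P$ be absolutely continuous, let $w$ be any weight function and let $x\in\mathbb R^p$.

(i) There is a constant $\mathrm D_\infty(x)\le\mathrm D(x)$ such that $\mathrm D_n(x)\to\mathrm D_\infty(x)$ almost surely.

(ii) If $x\notin\mathcal H_1$, then almost surely, for every $n$,
$$\mathrm D_n(x)=\begin{cases}0&\text{if }\|X_i-x\|\in V\text{ for some }i\le n,\\ 1&\text{otherwise.}\end{cases}$$
Thus $\mathrm D_n(x)=0$ with probability $1-(1-q(x))^n$. The limit is $1$ if $x\in\mathcal H_0$ and $0$ otherwise.

(iii) If $x\in\mathcal H_1$, then $\mathrm D_\infty(x)\le\mathrm D^\sharp(x)$, with equality whenever $w$ is reduced.

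*Proof.* **Step 1: points outside $\mathcal H_1$.** If no $\|X_i-x\|$ lies in $V$, then $\mathrm D_n(x)=1$ by (1). For the other case choose $A_0$ with $m(A_0)=0$. The vectors $A_0(X_i-x)$ have a joint density and a.s. have zero weight. It is therefore enough to prove the following claim. For a.e. $(y_1,\dots,y_n)$ such that all $w(y_i)=0$ and some $\|y_i\|\in V$, there is a rotation $a$ for which exactly one of the sums
$$\sum_iw(ay_i),\qquad \sum_iw(\sigma ay_i)$$
is positive.

Let $T=\{y: y_p\ne0,\ w(y)+w(\sigma y)>0\}$. For $y\in T$ exactly one of $w(y)$, $w(\sigma y)$ is positive, and $V=\{\|y\|:y\in T\}$. If some $y_i\in T$, take $a=e$. If not, it suffices to find $a$ such that exactly one point $ay_i$ lies in $T$ and none lies in the hyperplane $\{y_p=0\}$.

Write $y_i=r_ig_ie_p$ with $r_i>0$ and $g_i\in\mathbb{SO}_p$. By Fubini's theorem we may fix the radii, say with $r_1\in V$, and argue for $\lambda^n$-a.e. $(g_1,\dots,g_n)$. Put $T_i=\{g:r_ige_p\in T\}$.

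If some $T_i$ has positive measure, Lemma 4.4 provides a set of rotations $a$ of positive measure for which exactly one $ay_i$ lies in $T$. Almost all of them keep every point off the hyperplane.

If all $T_i$ are null, choose $t$ in the nonempty set $T_1$ and put $a=tg_1^{-1}$. Then $ay_1\in T$. For $i\ge2$ the rotation $ag_i$ is Haar distributed under $\lambda^n$, so $ay_i$ a.s. avoids both $T$ and the hyperplane. This proves (ii), and also (i) for $x\notin\mathcal H_1$.

In the remaining steps $x\in\mathcal H_1$ and $c=\min_Am(A)>0$.

**Step 2: the upper bound.** Fix $A$ and put $Y_i=A(X_i-x)$. We have $\mathrm D_n(x)\le m_n(gA)/m_n(\sigma gA)$ for every rotation $g$. Apply Lemma 4.5 and let $\varepsilon\to0$. Almost surely,
$$\mathrm D_n(x)\le\frac{\sum_{i\le n}w_*(Y_i)}{\sum_{i\le n}w^*(\sigma Y_i)} \tag{2}$$
whenever the denominator is positive. Now use the strong law of large numbers for a sequence of matrices $A$ approaching the infimum in $\mathrm D^\sharp(x)$. It gives $\limsup\mathrm D_n(x)\le\mathrm D^\sharp(x)\le \mathrm D(x)$ a.s.

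**Step 3: the lower bound for reduced weights.** Let $0\le t<\mathrm D^\sharp(x)$ and
$$\varphi_t(A,y)=w(A(y-x))-t\,w(\sigma A(y-x)). \tag{3}$$
In the notation of Lemma 4.6, $\underline{\varphi_t}(A,y)\ge\underline w(A(y-x))-t\,\overline w(\sigma A(y-x))$. Since $w$ is reduced, it follows that
$$\mathrm E\,\underline{\varphi_t}(A,X)\ge(\mathrm D^\sharp(x)-t)\,c>0\quad\text{for all }A.$$
By that lemma, a.s. for large $n$ we have $m_n(A)>t\,m_n(\sigma A)$ for all $A$. Hence $\liminf\mathrm D_n(x)\ge t$, and together with Step 2 this gives $\mathrm D_n(x)\to\mathrm D^\sharp(x)$ a.s.

**Step 4: existence of the limit for any weight.** Let $\varphi$ be bounded and Borel, and let $U\subset\mathbb O_p$ be nonempty and open. The sequence $\inf_{A\in U}\sum_{i\le n}\varphi(A,X_i)$ is superadditive with respect to the shift of the sample. By Kingman's ergodic theorem [4], after division by $n$ it converges a.s. to a constant. (Steele [8] applied this argument to empirical discrepancies.) In particular, the limits
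$$\ell=\lim_n\inf_Am_n(A),\qquad \phi(t)=\lim_n\inf_A\big(m_n(A)-t\,m_n(\sigma A)\big)$$
exist and are constant a.s., simultaneously for all rational $t\ge0$.

Suppose that $\ell>0$. Then $\phi(0)=\ell$ and $\phi(t')\le\phi(t)-(t'-t)\ell$ for $t<t'$. So there is a finite $\tau\ge0$ such that $\phi(t)>0$ for $t<\tau$ and $\phi(t)<0$ for $t>\tau$. In the first case $\mathrm D_n(x)\ge t$ eventually, and in the second $\mathrm D_n(x)<t$ eventually. Hence $\mathrm D_n(x)\to\tau$.

Suppose that $\ell=0$. We show that $\mathrm D_n(x)\to0$. Translate so that $x=0$, and cover $\mathbb O_p$ by finitely many open balls of radius $\delta$. For one of them, say $U$ with centre $A_0$, we have $\inf_Um_n\to0$ a.s. Put
$$J=\{y:(A_0y)_p>0\},\qquad \eta=\sup_{\|u\|=1}\mathrm P\big(|u^TX|\le\delta\|X\|\big).$$
The law of $X/\|X\|$ has a density on the sphere, so $\eta\to0$ as $\delta\to0$. Also $\mathrm P(J^c)>0$, because $m(\sigma A_0)>0$. For $A\in U$ we have $|(Ay)_p-(A_0y)_p|\le\delta\|y\|$, and therefore
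$$\int_{J^c}w(Ay)\,d\mathrm P(y)\le M\eta,\qquad \int_{J^c}w(\sigma Ay)\,d\mathrm P(y)\ge c-M\eta. \tag{4}$$

Let $\xi_i=X_i1_J(X_i)$. Choose $A_n\in U$, depending only on $\xi_1,\dots,\xi_n$, which minimises $n^{-1}\sum_{i\le n}w(AX_i)1_J(X_i)$ over $U$ up to $1/n$. This can be done measurably, since a bounded Borel function on a product of Borel spaces has universally measurable approximate minimisers in one variable [1, Proposition 7.50]. By the choice of $U$, the value attained tends to zero a.s.

Given $\xi_1,\dots,\xi_n$, the observations outside $J$ are independent with law $\mathrm P(\cdot\mid J^c)$. Let $B_n$ be $A_n$ or $\sigma A_n$. By Hoeffding's inequality [3], the difference
$$\frac1n\sum_{i\le n}w(B_nX_i)1_{J^c}(X_i)-\frac{\mathrm P_n(J^c)}{\mathrm P(J^c)}\int_{J^c}w(B_ny)\,d\mathrm P(y)$$
exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-2n\varepsilon^2/M^2)$. It thus tends to zero a.s., and (4) yields
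$$\limsup m_n(A_n)\le M\eta,\qquad \liminf m_n(\sigma A_n)\ge c-M\eta.$$
For small $\delta$ we get $\limsup\mathrm D_n(x)\le M\eta/(c-M\eta)$ a.s. Letting $\delta\to0$ along a sequence finishes the proof. $\square$

We can now say exactly where the sample depth is consistent. Put
$$\mathcal C=\mathcal H_0\cup\mathcal H_1\cup\{x:\mathrm D(x)=0\}.$$
This set contains $\mathcal H_1\cup\mathcal H_2$. By Theorem 4.1(i), weak and strong consistency at a point are equivalent.

**Corollary 4.2.** Let $\mathrm P$ be absolutely continuous.

(a) If $w$ is angularly regular, then $\mathrm D_n(x)\to\mathrm D(x)$ a.s. if and only if $x\in\mathcal C$. For $x\notin\mathcal C$, almost surely $\mathrm D_n(x)=0$ for all large $n$.

(b) If $w$ is not a.e. equal to an angularly regular weight and the density of $\mathrm P$ is a.e. positive, then $\mathrm D_\infty(x)<\mathrm D(x)$ at *every* $x\in\mathbb R^p$.

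*Proof.* Part (a) follows from Theorem 4.1, since $w$ is reduced and $\mathrm D^\sharp=\mathrm D$ on $\mathcal H_1$.

In (b) the weight is not a.e. zero, so $\mathcal H_1=\mathbb R^p$. By Theorem 3.3, $w_*<w^*$ on a set of positive measure, since otherwise $v$ would be angularly regular. Thus at least one of the inequalities $w_*\le w\le w^*$ is strict on a set of positive measure. If $A$ attains the infimum defining $\mathrm D(x)$, then
$$\frac{\mathrm E\,w_*(A(X-x))}{\mathrm E\,w^*(\sigma A(X-x))}<\frac{m(A)}{m(\sigma A)}=\mathrm D(x). \tag{5}$$
Theorem 4.1(iii) now applies. $\square$

For uniform consistency, continuity almost everywhere takes the place of angular regularity. The sufficiency below rests on a standard uniform law of large numbers and is close in kind to the results of [5, 6]. Our contribution is that the conditions are exact.

**Theorem 4.3.** Let $\mathrm P$ be absolutely continuous.

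(a) Let $w$ be continuous a.e., and let $K$ be compact and disjoint from $\mathcal H_0$. Then $\sup_K|\mathrm D_n-\mathrm D|\to0$ a.s. if and only if $K\subset\mathcal C$.

(b) Suppose in addition that $w\ge\gamma$ on $\{y_1^2+\dots+y_{p-1}^2<h^2,\ y_p>R\}$ for some $\gamma,h,R>0$. Then (a) holds for all closed sets $K$ disjoint from $\mathcal H_0$.

(c) If $w$ is not a.e. equal to an a.e. continuous weight and the density of $\mathrm P$ is a.e. positive, then $\liminf_n\sup_B|\mathrm D_n-\mathrm D|>0$ a.s. for every open ball $B$.

*Proof.* Necessity in (a) and (b) follows from Corollary 4.2. For sufficiency in (a), apply Lemma 4.6 on $K\times\mathbb O_p$ to the functions $\pm\big(w(A(y-x))-m(x,A)\big)$. This gives $m_n\to m$ uniformly on $K\times\mathbb O_p$ a.s.

Fix $\varepsilon\in(0,1)$. Each $x\in K\cap\mathcal H_1$ has a neighbourhood in $K$ on which $m$ is bounded away from zero, uniformly in $A$. There $\mathrm D_n\to\mathrm D$ uniformly. If $x\in K$ and $\mathrm D(x)=0$, then $\varepsilon m(x,\sigma A)-m(x,A)>0$ for some $A$. This difference is bounded away from zero on a neighbourhood of $x$ in $K$. On that neighbourhood $\mathrm D<\varepsilon$ and, for large $n$, $\mathrm D_n<\varepsilon$. A finite subcover gives $\limsup\sup_K|\mathrm D_n-\mathrm D|\le\varepsilon$.

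For (b) choose an open ball $B$ of radius $h$ with $\mathrm P(B)>0$, and let $b$ be its centre. Let $\|x-b\|\ge\rho>R+h$ and choose $A$ with $A(b-x)=\|b-x\|e_p$. Then $w(A(y-x))\ge\gamma$ for $y\in B$, and $w(\sigma A(y-x))=0$ for $\|y-b\|<\rho$. Hence, as soon as $\mathrm P_n(B)>0$,
$$\sup_{\|x-b\|\ge\rho}\mathrm D_n(x)\le\frac{M\,\mathrm P_n\{y:\|y-b\|\ge\rho\}}{\gamma\,\mathrm P_n(B)}.$$
The same bound holds for $\mathrm D$ and $\mathrm P$. Apply (a) to $K\cap\{\|x-b\|\le\rho\}$ and let $\rho\to\infty$.

For (c) take the envelopes with respect to *translations*. Again $\mathcal H_1=\mathbb R^p$, so $\mathrm D$ is continuous. By Theorem 3.3 the envelopes differ on a set of positive measure. Hence (5) holds at the centre $x$ of $B$; denote its left-hand side by $d$. Shrink $B$ so that $\inf_B\mathrm D>d$. Translating all the vectors $A(X_i-x)$ by $z$ amounts to replacing $x$ by $x-A^Tz$. Lemma 4.5 therefore gives (2) with $\inf_B\mathrm D_n$ on the left. Consequently $\limsup\inf_B\mathrm D_n\le d<\inf_B\mathrm D$ a.s. $\square$

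In particular, for the cylinder weight, the cone weight and the normal weight with a fixed covariance matrix, the sample depth is uniformly consistent on $\mathbb R^p$ exactly when every point of positive depth belongs to $\mathcal H_1$.

It remains to prove the three lemmas. The first shows that a generic configuration lying outside given sets can be rotated so that exactly one of its points enters.

**Lemma 4.4.** Let $T_1,\dots,T_n$ be Borel subsets of $G=\mathbb{SO}_p$, not all null. For $g\in G^n$ and $a\in G$ write $ag=(ag_1,\dots,ag_n)$, and put
$$N(g)=\#\{i:g_i\in T_i\},\qquad f_k(g)=\lambda\{a:N(ag)=k\}.$$
Then $f_1(g)>0$ for $\lambda^n$-a.e. $g$ with $N(g)=0$.

*Proof.* Since $f_0(ag)=f_0(g)$, averaging over $a$ gives
$$\lambda^n\{N=0,\ f_0=0\}=\int_{\{f_0=0\}}f_0\,d\lambda^n=0.$$
So it suffices to show that $S=\{f_0>0,\ f_1=0\}$ is null. Suppose that $\lambda^n(S)>0$.

Let $Z(g)=\{a:N(ag)=0\}$. For $g\in S$ and any $j$, the set $Z(g)$ agrees up to a null set with $\{a:ag_i\notin T_i\text{ for all }i\ne j\}$, because $f_1(g)=0$. The latter set does not depend on $g_j$. Thus two elements of $S$ which differ in only one coordinate have the same $Z$, up to a null set.

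The Cauchy–Schwarz inequality, applied once in each coordinate, gives the familiar box inequality
$$\iint\prod_{\omega\in\{0,1\}^n}1_S(g_1^{\omega_1},\dots,g_n^{\omega_n})\,d\lambda^n(g^0)\,d\lambda^n(g^1)\ge\lambda^n(S)^{2^n}>0.$$
Where the integrand equals one, we can pass from $g^0$ to $g^1$ within $S$ by changing one coordinate at a time. Hence there is $g^0\in S$ such that, with $Z_0=Z(g^0)$, the set
$$L=\{g:\lambda(Z(g)\triangle Z_0)=0\}$$
has positive measure.

Put $\psi(g)=\lambda\{b:bg\in L\}$. By invariance, $\int_L\psi\,d\lambda^n=\int\psi^2\,d\lambda^n\ge\lambda^n(L)^2>0$, so $\psi(g)>0$ for some $g\in L$. Since $Z(bg)=Z(g)b^{-1}$, the closed subgroup
$$\Gamma=\{b:\lambda(Z_0b^{-1}\triangle Z_0)=0\}$$
has positive measure. It therefore has finite index and is open. As $G$ is connected, $\Gamma=G$. Consequently
$$\lambda(Z_0)=\int\lambda(Z_0b^{-1}\cap Z_0)\,d\lambda(b)=\lambda(Z_0)^2.$$
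This contradicts $0<\lambda(Z_0)\le1-\max_i\lambda(T_i)<1$. $\square$

The next lemma is proved by a convolution argument of Steinhaus type. The idea that Riemann measurability of a function governs the behaviour of its family of translates goes back to Talagrand [9].

**Lemma 4.5.** Let $G$ be either group of Section 3. For Lebesgue-a.e. $(y_1,\dots,y_n)$, every $k$ and every $\varepsilon>0$, there is $g\in U_k$ such that
$$w(gy_i)<w_*(y_i)+\varepsilon,\qquad w(\sigma gy_i)>w^*(\sigma y_i)-\varepsilon,\qquad i=1,\dots,n.$$

*Proof.* For a Borel set $F\subset G$ let $\operatorname{sp}F$ be the support of $\lambda$ restricted to $F$. Let $W$ be a Borel set of finite measure with $e\in\operatorname{sp}W$. We first show that
$$\lambda(Wh\cap F)>0\quad\text{for a.e. }h\in\operatorname{sp}F. \tag{6}$$
Suppose that this measure vanishes for all $h$ in a Borel set $L\subset\operatorname{sp}F$ with $0<\lambda(L)<\infty$. The function $\psi(z)=\lambda(L\cap W^{-1}z)$ is continuous, and
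$$\int_F\psi\,d\lambda=\int_L\lambda(F\cap Wh)\,d\lambda(h)=0.$$
So $\psi$ vanishes on $\operatorname{sp}F$, and in particular on $L$. On the other hand,
$$\int_L\psi\,d\lambda=\int_W\lambda(L\cap g^{-1}L)\,d\lambda(g)>0,$$
since the last integrand is continuous and is positive at $e\in\operatorname{sp}W$. This contradiction proves (6).

Applying (6) to all the sets $W\cap U_k$ shows that $e\in\operatorname{sp}(W\cap Fh^{-1})$ for a.e. $h\in\operatorname{sp}F$. Start with $W=U_1$ and use induction and Fubini's theorem. For any Borel sets $F_1,\dots,F_n$ we obtain
$$e\in\operatorname{sp}\Big(\bigcap_iF_ih_i^{-1}\Big)\quad\text{for a.e. }(h_1,\dots,h_n)\in\prod_i\operatorname{sp}F_i. \tag{7}$$

Write $y_i=h_iz_i$ with $h_i\in G$. Here $z_i=0$ for translations, while for rotations $z_i=r_ie_p$ with the radii fixed. For rational $a,b$ let
$$F_i^{a,b}=\{h:w(hz_i)<a,\ w(\sigma hz_i)>b\}.$$
Discard a null set so that (7) holds for all the countably many choices of these sets and no $y_i$ lies in the hyperplane $\{y_p=0\}$.

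If $a>w_*(y_i)$ and $b<w^*(\sigma y_i)$, then $h_i\in\operatorname{sp}F_i^{a,b}$. Indeed, $w$ vanishes near one of the points $y_i$, $\sigma y_i$, so one of the two defining inequalities holds throughout a neighbourhood of $h_i$. By the definition of the envelopes, the other holds on a subset of positive measure of every neighbourhood of $h_i$. For each $i$ choose such $a,b$ within $\varepsilon$ of $w_*(y_i)$ and $w^*(\sigma y_i)$, and apply (7). $\square$

The last lemma is the classical argument of Wald [11].

**Lemma 4.6.** Let $\Theta$ be a compact metric space and let $\varphi$ be a bounded Borel function on $\Theta\times\mathbb R^p$. Put $\underline\varphi(\theta,y)=\lim_{\delta\to0}\inf\{\varphi(\theta',y):d(\theta',\theta)<\delta\}$. If $\mathrm E\,\underline\varphi(\theta,X)\ge a$ for all $\theta$, then
$$\liminf_n\ \inf_\theta\frac1n\sum_{i\le n}\varphi(\theta,X_i)\ge a\quad\text{a.s.}$$

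*Proof.* Let $\varepsilon>0$. By monotone convergence each $\theta$ lies in an open ball $B$ with $\mathrm E\inf_{\theta'\in B}\varphi(\theta',X)>a-\varepsilon$. Cover $\Theta$ by finitely many such balls and apply the strong law of large numbers to each of these infima. $\square$

## 5. EXAMPLES

We begin with a consequence for computation. The proofs reveal two causes of inconsistency: ratios based on very few observations, and rotations fitted too closely to the sample. Adding a small constant removes the first. Using finitely many rotations, as the numerical algorithm of [2] already does, removes the second.

**Theorem 5.1.** Let $A_1,A_2,\dots$ be a fixed dense sequence in $\mathbb O_p$. For every absolutely continuous $\mathrm P$, every weight function and every $x\in\mathbb R^p$,
$$\widehat{\mathrm D}_n(x):=\min_{j\le n}\frac{m_n(x,A_j)+n^{-1/3}}{m_n(x,\sigma A_j)+n^{-1/3}}\longrightarrow\mathrm D(x)\quad\text{a.s.}$$

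*Proof.* By Hoeffding's inequality, the probability that one of the $2n$ sample means differs from its expectation by more than $n^{-2/5}$ is at most $4n\exp(-2n^{1/5}/M^2)$. This is summable. Hence a.s.
$$\widehat{\mathrm D}_n(x)=(1+o(1))\min_{j\le n}\frac{m(A_j)+n^{-1/3}}{m(\sigma A_j)+n^{-1/3}}.$$
Each ratio on the right is at least $\mathrm D(x)$, because $m(A)\ge\mathrm D(x)m(\sigma A)$ and $\mathrm D(x)\le1$. For fixed $j$ it converges to $m(A_j)/m(\sigma A_j)$, with the conventions of Definition 2.1.

It remains to check that the infimum of these limits is $\mathrm D(x)$. This is clear if $m\equiv0$. Otherwise $\mathrm D(x)$ is the infimum of $m(A)/m(\sigma A)$ over the open set $\{A:m(\sigma A)>0\}$, on which the ratio is continuous. $\square$

**Example 5.2.** (Inconsistency on an open set) Let $p=2$ and let $w$ be the indicator of $\{|y_1|<1,\ y_2>R\}$, where $R=0$ or $R=2$. Both weights satisfy (A)–(C), and the first is the band weight of [2]. Let $\mathrm Q$ have density $\kappa\|y\|^{-3}$ on $\{|y_2|>6\}$ and zero elsewhere. Take $x$ in the open unit disc $\Delta$.

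With $u=A^Te_2$, the value $m(x,A)$ is the $\mathrm Q$-measure of the half-band
$$\{x+tu+vu^\perp:\ t>R,\ |v|<1\}.$$
Put $s=|u_2|$. If $s=0$, this measure is zero, so $x\notin\mathcal H_1$. If $s>0$, a point $y$ of the half-band satisfies $|y_2|>6$ whenever $ts>8$, and only if $ts>4$. For $t>4$ we have $t/2<\|y\|<3t/2$. Integration gives
$$\kappa s^2/216\le m(x,A)\le\kappa s^2/2.$$
The same bounds hold for $\sigma A$, so $\mathrm D(x)\ge1/108$. Yet $q(x)>0$, and by Theorem 4.1(ii) the sample depth of $x$ is a.s. eventually zero. For $R=0$ it is a.s. zero for every $n$. A collapse to zero also occurs, for different reasons, for depths of functional data [7].

Now take $R=2$ and $\mathrm P=(1-\varepsilon)\,\mathrm{Unif}(\Delta)+\varepsilon\mathrm Q$ with $0<\varepsilon<1$. Points of $\Delta$ give each other zero weight, so the depth on $\Delta$ is unchanged. Consistency thus fails on a set of $\mathrm P$-probability at least $1-\varepsilon$. The statement in [2, Section 5] that the exceptional set is $\mathrm P$-null therefore needs an assumption on the weight beyond (A)–(C).

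**Example 5.3.** (Consistency outside $\mathcal H_1\cup\mathcal H_2$) Keep the band weight. Take a density proportional to $\|y\|^{-3}$ on $\{y_2>6\}$ and to $\|y\|^{-4}$ on $\{y_2<-6\}$, and zero elsewhere. For $x\in\Delta$, two opposite half-bands are both null if $s=0$. Otherwise they have measures of exact orders $s^2$ and $s^3$. Thus $\Delta$ is disjoint from $\mathcal H_1\cup\mathcal H_2$, but $\mathrm D=0$ on $\Delta$ and so $\Delta\subset\mathcal C$.

**Example 5.4.** (Irregular weights) Let $\mathrm P$ be standard normal. Let $F\subset\mathbb R$ be a Borel set such that both $F$ and its complement have positive measure in every interval. The three weights below are defined on $\{y_p>0\}$ and vanish elsewhere.

- The weight $1+1_F(y_p/\|y\|)$ is reduced, with $w_*=1$ and $w^*=2$ on $\{y_p>0\}$. Here $\mathrm D(0)=1$, whereas $\mathrm D_n(0)\to1/2$ a.s.

- The weight $1+1_F(\|y\|)$ satisfies (A)–(C), and the sample depth is strongly consistent at each point. By Theorem 4.3(c) the convergence is uniform on no ball. So Theorem 5.3 of [2] cannot be made locally uniform under its own hypotheses.

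- Let $N$ be a dense $G_\delta$ null subset of $[-1,1]$ and take the weight $1-1_N(y_p/\|y\|)$. Then $\mathrm D^\sharp(0)=1$. By Baire's theorem some $A$ satisfies $(AX_i)_p/\|X_i\|\in N$ for all $i\le n$. Hence $\ell=0$ in Step 4 of the proof of Theorem 4.1, and $\mathrm D_\infty(0)=0$. The equality in Theorem 4.1(iii) can thus fail for a weight which is not reduced.
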